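\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\Large \bf The Sample Size of Coherent Model-Assisted Designs:\\[1mm] A Square-Root Law Attained by the Keyboard Design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\emph{\textbf{Abstract}}: The keyboard design reads each decision from a table that uses only the data at the current dose. It is also long-memory coherent: it never moves against the toxicity rate observed at that dose. We determine the statistical cost of these two properties. With $K$ doses and a toxicity tolerance $\eps$, an unrestricted design needs on the order of $(\log K)/\eps^2$ patients to select an acceptable dose. We prove that every coherent, monotone decision table needs at least order $\sqrt K/\eps^2$, whatever the final analysis. This order is sharp for all $K\le\eps^{-2}$. The keyboard design itself attains it for $K\le\log^2(1/\eps)$, and is therefore minimax rate-optimal in its class. Neither property causes the loss on its own. For $K\le1/\eps$, a randomized table that gives up coherence attains the unrestricted rate, and a coherent design with one bit of memory attains it up to a factor $\log\log K$.

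\section{Introduction}

A phase I trial looks for the maximum tolerated dose (MTD), a dose whose toxicity probability is close to a target $\phi$. Model-based designs such as the continual reassessment method \cite{crm} use the outcomes at all doses for each assignment. Model-assisted designs, including the cumulative cohort design \cite{ccd}, the Bayesian optimal interval (BOIN) design \cite{boin} and the keyboard design \cite{keyboard}, look only at the current dose, so that their rules fit in one table. Pan, Lin and Yuan \cite{pan} studied the keyboard table. They showed that each of its decisions minimizes a posterior 0--1 loss, discussed its long-memory coherence, and gave a heuristic argument for its convergence. Rigorous convergence results for interval designs are due to Oron, Azriel and Hoff \cite{oron}.

These results leave open how many patients such a design needs, whether another table could do better, and how much is lost by using a table at all. Lin and Yuan \cite{linyuan} examined the last question numerically and found little loss, while Zhao, Shi and Xu \cite{shared} recently modified the keyboard design to share data across doses. The benchmark is known from the theory of noisy binary search. With $K$ ordered doses and no restriction on the assignments, order $(\log K)/\eps^2$ observations are necessary and sufficient for accuracy $\eps$ \cite{karp,cheshire,gretta}. Those algorithms jump between distant doses. To our knowledge, no larger lower bound was known for decision tables, and the dependence of the keyboard design's sample size on $K$ had not been determined.

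The objective of this paper is to answer the three questions. We show that the best coherent table needs order $\sqrt K/\eps^2$ patients and that the keyboard design attains this order as $\eps\to0$. We then show that nearly all of the gap between $\sqrt K$ and $\log K$ disappears if either coherence or the single table is given up.

Our starting point is the Markov chain of edge crossings, a standard tool for random walks in random environments and self-interacting walks \cite{kks,toth}. A comparison of its upward and downward versions appears in \cite{abo}. We also use Harris's inequality \cite{harris} and classical fluctuation theory \cite{feller}. The main new step is a multiscale change of measure (Lemma D), which shows that a coherent table cannot accumulate weak evidence from many doses.

Section 2 defines the class of designs and states the square-root law. Section 3 gives two designs that escape it, and Section 4 concludes. All proofs are in the Appendix.

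\section{Coherent table designs and their sample size}

\subsection{Table designs}

Fix $\phi\in(0,1)$. Throughout, $c$ and $C$ are positive constants that depend only on $\phi$, and the tolerance $\eps>0$ is smaller than such a constant. There are $K\ge2$ doses with toxicity probabilities $p_1\le\cdots\le p_K$, and outcomes are independent given the doses. Dose $d$ is \emph{acceptable} if $|p_d-\phi|<\eps$. Let $\mathcal P$ be the set of nondecreasing curves with $|p_d-\phi|\le\eps/8$ for at least one $d$. The \emph{required sample size} $N$ of a design is the least $n$ for which some final selection rule picks an acceptable dose with probability at least $2/3$ under every curve in $\mathcal P$.

A \emph{table design} starts at dose 1. Suppose that $t$ patients have been treated at the current dose and $y$ have had a toxicity, and write $\hat p=y/t$. The design escalates by one level with probability $\pi_{\mathcal E}(t,y)$, de-escalates by one level with probability $\pi_{\mathcal D}(t,y)$, and otherwise retains the dose. The same table is used at every dose, and it is monotone: $\pi_{\mathcal E}$ is nonincreasing and $\pi_{\mathcal D}$ is nondecreasing in $y$. A move out of the dose range leaves the dose unchanged. The table may be tuned to $K$, $\eps$ and the sample size. Cohorts are obtained by retaining the dose unless $t$ is a multiple of the cohort size.

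A design is \emph{coherent} if it never escalates when $\hat p>\phi$ and never de-escalates when $\hat p<\phi$. This is the long-memory coherence of \cite{boin,pan}. It differs from the short-memory notion of Cheung \cite{cheung}, which interval designs can violate \cite{wages}.

Our lower bound also allows an \emph{elimination rule} with any boundary $z_t\ge\phi t$. Once $y\ge z_t$, the current dose and all higher doses are closed and the trial de-escalates, or stops if it is at dose 1. An escalation into a closed dose leaves the dose unchanged. Our upper bounds concern designs without elimination.

The keyboard design divides the toxicity scale into keys of equal width. We take the target key $(\phi-\eps/2,\phi+\eps/2)$. The design finds the key with the largest ${\rm Beta}(y+1,t-y+1)$ probability. It escalates if that key is to the left of the target key and de-escalates if it is to the right. We use only the following consequence, verified in Appendix \ref{app:key}:
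\begin{equation}\label{eq:interval}
\begin{array}{ll}
\text{escalate if }\hat p\le\phi-3\eps/4, & \text{and only if }\hat p\le\phi-\eps/4;\\
\text{de-escalate if }\hat p\ge\phi+3\eps/4, & \text{and only if }\hat p\ge\phi+\eps/4.
\end{array}
\end{equation}
The BOIN design with alternatives $\phi\pm\eps$ has boundaries $\phi\pm\eps/2+O(\eps^2)$, so it also satisfies \eqref{eq:interval}.

\subsection{Statistical properties}

Let $\Pr_d$ denote the scenario in which $p_d=\phi$, all lower doses have toxicity probability $\phi-\eps$, and all higher doses have $\phi+\eps$. It belongs to $\mathcal P$, and $d$ is its only acceptable dose.

\medskip
\textbf{Theorem 1 (Lower bound).} For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$ and $\phi$, with the following property. Let $K\ge2$, $\eps\le c_\gamma$ and $n\le c_\gamma\sqrt K/\eps^2$. Then every coherent table design with $n$ patients, with or without elimination and with any selection rule, satisfies
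\[
\frac1K\sum_{d=1}^K{\Pr}_d(\text{dose $d$ is selected})\le\frac1K+\gamma .
\]
In particular, $N\ge c\sqrt K/\eps^2$.
\medskip

The proof is given in Appendix \ref{app:lower}. Below this sample size, a coherent table does little better than guessing. The selection rule may pool all the data, so neither isotonic regression nor a model fitted at the end of the trial can recover the loss.

For the upper bounds, let $M$ be the total number of patients who receive an unacceptable dose if the trial continues forever. The acceptable doses form an interval. Hence the median of the first $n$ assigned doses is acceptable whenever $M<n/2$, an event of probability at least $1-2\,\E M/n$. In particular, $N\le6\,\E M+1$.

\medskip
\textbf{Theorem 2 (Optimality).} The following bounds hold for every curve in $\mathcal P$.
\begin{itemize}
\item[(a)] The keyboard design, and every table design satisfying \eqref{eq:interval}, has
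\[
\E M\le\frac{C}{\eps^2}\left\{\sqrt K+\frac{K}{\log(1/\eps)}\right\}.
\]
\item[(b)] Let $K\le\eps^{-2}$, and modify the keyboard table as follows. For $t\le K$, escalate if $\hat p\le\phi$ and otherwise retain the dose. For $K<t\le100/\eps^2$, retain the dose. This coherent table has $\E M\le C\sqrt K/\eps^2$.
\end{itemize}

The proof is given in Appendix \ref{app:key}. By Theorems 1 and 2, the minimax sample size of coherent tables is of order $\sqrt K/\eps^2$ for all $K\le\eps^{-2}$. When $K\le\log^2(1/\eps)$, no coherent table improves on the unmodified keyboard design by more than a constant factor.

One might expect a design that inspects one dose at a time to need $K/\eps^2$ patients. The saving comes from the arcsine law. As we move away from the MTD, the logarithm of the number of moves between adjacent doses behaves like a symmetric random walk with a ceiling near $\log\eps^{-2}$. Only doses at which this walk is near its ceiling receive many patients, and in $K$ steps there are about $\sqrt K$ of them.

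\section{Keyboard designs with nearly logarithmic sample size}

We first keep the table and give up coherence. The target key and its two neighbors are centered at $\phi$ and $\phi\pm\eps$.

\medskip\noindent
\textbf{Algorithm 1}: Randomized keyboard. Escalate, retain or de-escalate with probabilities proportional to $\exp\{-t(\hat p-q)^2/2\}$ for $q=\phi-\eps$, $q=\phi$ and $q=\phi+\eps$, respectively.
\medskip

Choosing the largest of these weights would give a table satisfying \eqref{eq:interval}. Sampling from them is in the spirit of Thompson sampling \cite{thompson,aziz}, but uses only the current dose.

\medskip
\textbf{Theorem 3 (Randomization).} Algorithm 1 is a table design, and for every curve in $\mathcal P$,
\[
\E M\le\frac{42+12\log K}{\eps^2}+\frac{6K}{\eps}.
\]

Next we keep coherence and let the design remember the direction of its last move. Fix $b\ge1/\eps$.

\medskip\noindent
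\textbf{Algorithm 2}: Two-table keyboard.
\begin{itemize}
\item At the start, or if the last move was upward: escalate if $\hat p\le\phi$, de-escalate if $\hat p\ge\phi+\eps/2+b/t$, and otherwise retain the dose.
\item If the last move was downward: de-escalate if $\hat p\ge\phi$, escalate if $\hat p\le\phi-\eps/2-b/t$, and otherwise retain the dose.
\end{itemize}
A move out of the dose range leaves the dose unchanged and is recorded as a move in the opposite direction.

\medskip
\textbf{Theorem 4 (Memory).} Algorithm 2 is coherent. With $\Lambda=\log K+K\eps$ and a suitable $b$, it has $N\le C\Lambda\log(2+\Lambda)/\eps^2$.
\medskip

Theorems 3 and 4 are proved in Appendices \ref{app:rand} and \ref{app:two}. For comparison, every design has $N\ge c(\log K)/\eps^2$, by the usual information argument. The Kullback--Leibler divergence of $\Pr_d$ from the flat scenario $p\equiv\phi$ is at most $Cn\eps^2$, and we apply Fano's inequality, or Pinsker's if $K=2$. Table 1 collects the results.

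\begin{table}[h]
\centering
\caption{Order of the smallest achievable $\eps^2N$, uniformly for $2\le K\le1/\eps$.}
\medskip
\begin{tabular}{lcc}
\hline\hline
 & Coherence not required & Coherence required\\
\hline
Any design & $\log K$ & between $\log K$ and $\log K\,\log(2+\log K)$\\
Table design & $\log K$ & $\sqrt K$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

A design cannot combine a single monotone table, long-memory coherence and a nearly logarithmic dependence on the number of doses, although it can have any two of them. Among designs with the first two properties the optimal dependence is $\sqrt K$, and the keyboard and BOIN designs attain it for small tolerances. This optimality concerns the whole trial, whereas the 0--1 optimality of \cite{pan} concerns one decision.

These are worst-case rates, and they do not rank designs for a trial with five doses and thirty patients. Our upper bounds use the median assigned dose for selection and omit elimination. Algorithm 1 can escalate from a dose with a high observed toxicity rate, and both algorithms would need safety rules and numerical study before clinical use. Theorem 1 does not cover tables that differ between doses. Its analogue for drug combinations, where the design also chooses among neighboring doses, remains open.

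\appendix
\section*{Appendix}

\section{Lemma A: A chain representation of the trial}

Give each dose its own sequence of outcomes $Y_t\sim{\rm Bernoulli}(p_d)$ and variables $\xi_t\sim{\rm Unif}(0,1)$, all independent. Put $y_t=Y_1+\cdots+Y_t$. The decision after the $t$th patient at this dose is to escalate if $\xi_t<\pi_{\mathcal E}(t,y_t)$ and to de-escalate if $\xi_t>1-\pi_{\mathcal D}(t,y_t)$. Let $U(t)$ and $D(t)$ count these two decisions among the first $t$. If the dose reaches the elimination boundary, then from that time on $U$ no longer increases and $D=\infty$.

We view the doses from a reference dose $d$, in one of two orientations:
\[
\begin{array}{llll}
\text{upper:} & X_t=y_t-\phi t, & I=D, & J=U;\\
\text{lower:} & X_t=\phi t-y_t, & I=U, & J=D+1.
\end{array}
\]
Decisions counted by $I$ are called \emph{inward}, and those counted by $J$ \emph{outward}. Define the stopping time $\tau(m)=\min\{t\ge0:I(t)\ge m\}$, which may be infinite. Given $m_0$, the \emph{chain} is
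\[
\tau_j=\tau(m_{j-1}),\qquad m_j=J(\tau_j),\qquad j=1,2,\ldots,
\]
where step $j$ uses the data of dose $d+j$ in the upper orientation and of dose $d-j$ in the lower. The steps use independent data, and each is nondecreasing in $m_{j-1}$.

\medskip
\textbf{Lemma A.} In either orientation:
\begin{itemize}
\item[(a)] Let $m_0=J(T)$ at dose $d$. If dose $d$ receives a $(T+1)$th patient, then the $j$th dose of the chain has already received at least $\tau_j$ patients.
\item[(b)] Let $m_0=J(n)$ at dose $d$, where $n\le\infty$. In a trial of $n$ patients without elimination, the $j$th dose of the chain receives at most $\tau_j$ patients.
\end{itemize}

\begin{proof}
(a) Let $n_i$ be the number treated at dose $i$ just before that patient, so $n_d=T$. For $i>d$, either dose $i$ has reached the elimination boundary or every escalation from $i-1$ has been reversed. Thus $D_i(n_i)\ge U_{i-1}(n_{i-1})$. For $i<d$, the trial began at or below $i$ and is now above it, so $U_i(n_i)=D_{i+1}(n_{i+1})+1$. The claim follows by induction on $j$.

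(b) Consider the set consisting of the $j$th dose and all doses beyond it. In the lower orientation, count the start of the trial as an entry into this set. Suppose there are at most $m_{j-1}$ entries, as is true for $j=1$. Each inward decision at the $j$th dose is an exit, so this dose receives at most $\tau_j$ patients. The next set is then entered at most $J(\tau_j)=m_j$ times.
\end{proof}

We use the standard persistence estimate \cite[Section 5.1]{lawler}. If $W$ is a centered Bernoulli random walk with $W_0=0$, or the negative of one, then for $0\le x\le1$,
\begin{equation}\label{eq:persist}
\frac{c}{\sqrt{k+1}}\le\Pr(x+W_t\ge0\text{ for all }t\le k)\le\frac{C}{\sqrt{k+1}},
\end{equation}
uniformly over Bernoulli parameters in a compact subset of $(0,1)$. We also use Hoeffding's lemma: if $X$ has drift $\delta$, then $\E e^{\lambda X_1}\le e^{\lambda\delta+\lambda^2/8}$.

\section{Proof of Theorem 1 - Lower bound}\label{app:lower}

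Fix a coherent table. Let $G$ be independent of the data, with $\Pr(G\ge j)=s^j$ for $j\ge0$, where $s=1-1/K$. Run the chain on an infinite sequence of doses, all with toxicity probability $\phi$. For an integer $T\ge0$, put
\[
f_T(m)=\Pr(\tau_j\le T\text{ for }1\le j\le G\mid m_0=m),
\]
which is nonincreasing in $m$. Write $\alpha_T$ and $\beta_T$ for $\E f_T(J(T))$ in the upper and lower orientations. Define $\tilde f_T$, $\tilde\alpha_T$ and $\tilde\beta_T$ in the same way, with all toxicity probabilities changed to $\phi+\eps$ in the upper orientation and $\phi-\eps$ in the lower. Lemma B bounds $\alpha_T\beta_T$. Lemmas C and D use coherence to transfer the bound to $\tilde\alpha_T\tilde\beta_T$.

\medskip
\textbf{Lemma B.} (a) $\alpha_T\beta_T\le2/K$ for every $T\ge0$.

(b) For any toxicity probability, any $m$, and any bounded nonincreasing $f\ge0$, the time $\tau=\tau(m)$ satisfies
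\[
\E[f(J(\tau));\tau>T]\le\Pr(\tau>T)\,\E f(J(T)).
\]

\begin{proof}
(a) Let $a_k$ and $b_k$ be the probabilities that $\tau_1,\ldots,\tau_k\le T$ in the upper and lower chains started from an independent $J(T)$. Take doses $1,\ldots,k+2$. For $1\le x\le k+1$, let $A_x$ be the event that the lower chain started from $D_x(T)+1$ at dose $x$ and the upper chain started from $U_{x+1}(T)$ at dose $x+1$ have all their times at most $T$ on these doses. The two chains use disjoint doses, so $\Pr(A_x)=b_{x-1}a_{k+1-x}$.

Suppose that $A_x$ and $A_z$ both occur, with $z\ge x+2$. Let $t_i$ be the time at dose $i$ in the upper chain from $x+1$, with $t_{x+1}=T$. Let $t'_i$ be the time in the lower chain from $z$, with $t'_z=T$. Then $t'_{x+1}\le t_{x+1}$. If $t'_{i-1}\le t_{i-1}$ for some $x+2\le i\le z$, then
\[
D_i(t_i)\ge U_{i-1}(t_{i-1})\ge U_{i-1}(t'_{i-1})>D_i(t'_i),
\]
so $t'_i<t_i$. By induction $T=t'_z<t_z$, contradicting $A_x$. Hence at most two of the events occur, and $\sum_{i=0}^ka_ib_{k-i}\le2$. Therefore
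\[
\alpha_T\beta_T=(1-s)^2\sum_{k\ge0}s^k\sum_{i=0}^ka_ib_{k-i}\le2(1-s).
\]

(b) Since the table is monotone, $I(T)$ is nondecreasing and $J(T)$ is nonincreasing in the independent variables $Y_t,\xi_t$ (upper orientation) or $-Y_t,-\xi_t$ (lower orientation). So $\{\tau>T\}=\{I(T)<m\}$ is a decreasing event and $f(J(T))$ is an increasing function. They are negatively correlated by Harris's inequality. Finally, $f(J(\tau))\le f(J(T))$ on $\{\tau>T\}$.
\end{proof}

In Lemmas C and D, $\Pr$ and $\E$ refer to toxicity probability $\phi$, under which $X$ has mean zero. Let $\Pr^\lambda$ be the tilted law with density $e^{\lambda X_t-\kappa t}$ up to time $t$, where $\kappa=\log\E e^{\lambda X_1}\in[0,\lambda^2/8]$. Coherence says that
\begin{equation}\label{eq:coh}
I\text{ increases only when }X_t\ge0,\qquad J\text{ increases only when }X_t\le0 .
\end{equation}

\textbf{Lemma C.} Let $T\ge1$ and $0\le\lambda\le T^{-1/2}$. For any $m$, put $\tau=\tau(m)$ and $q_T(m)=\Pr(\tau>T)$. Then
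\begin{itemize}
\item[(a)] $q_{T'}(m)\le C\sqrt{T/\max(T',1)}\;q_T(m)$ for $0\le T'\le T$;
\item[(b)] $\E[e^{\lambda X_\tau};\tau\le T]\le1-(1-C\lambda\sqrt T)\,q_T(m)$;
\item[(c)] $\E^\lambda f(J(T))\le C\,\E f(J(T))$ for every $f\ge0$.
\end{itemize}

\begin{proof}
We first show that for $0\le x\le1$ and $k\le T$,
\begin{equation}\label{eq:meander}
\mu:=\E[e^{\lambda(x+X_k)}-1;\ x+X_t\ge0\text{ for all }t\le k]\le C\lambda .
\end{equation}
Let $\rho$ be the smaller of $k$ and the first time that $x+X$ is negative. Then $x+X_\rho>-1$, and $\E\rho\le C\sqrt T$ by \eqref{eq:persist}. Optional stopping gives
\[
e^{\lambda x}=\E\big[e^{-\kappa\rho}+e^{-\kappa\rho}(e^{\lambda(x+X_\rho)}-1)\big]\ge1-\kappa\,\E\rho-\lambda+e^{-1/8}\mu .
\]
Since $\kappa\,\E\rho\le C\lambda$, this proves \eqref{eq:meander}.

Parts (a) and (b) are trivial for $m=0$, so let $m\ge1$. A \emph{run} is a maximal interval of times on which $X\ge0$, or on which $X<0$. Let $Z^+$ and $Z^-$ count the runs of each kind that start by time $\tau\wedge T$, including the run starting at 0. Then $Z^+\le Z^-+1$ and $\E Z^-\ge\Pr(X_1<0)\ge c$. Given the past, a negative run that has just started lasts through time $T$ with probability at least $c/\sqrt T$. At most one of the counted runs does so, and if one does, then $\tau>T$ by \eqref{eq:coh}. Hence $q_T(m)\ge c\,\E Z^-/\sqrt T$, and
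\begin{equation}\label{eq:runs}
1\le\E(Z^++Z^-)\le C\sqrt T\,q_T(m).
\end{equation}

(a) The case $T'=0$ is \eqref{eq:runs}. Every run starts within distance 1 of zero, so its length truncated at $T'\ge1$ has conditional mean at most $C\sqrt{T'}$. Thus
\[
T'q_{T'}(m)\le\E(\tau\wedge T')\le C\sqrt{T'}\,\E(Z^++Z^-),
\]
and \eqref{eq:runs} applies.

(b) For a nonnegative run starting at time $t\le\tau\wedge T$, the process $(e^{\lambda X_k}-1)1\{X_t,\ldots,X_k\ge0\}$, $k\ge t$, is a nonnegative submartingale. Its conditional mean at time $\tau\wedge T$ is at most its conditional mean at time $T$, which is at most $C\lambda$ by \eqref{eq:meander}. If $\tau\le T$, then $\tau$ lies in such a run, by \eqref{eq:coh}. Summing over runs gives $\E[e^{\lambda X_\tau}-1;\tau\le T]\le C\lambda\,\E Z^+$. Now use \eqref{eq:runs}.

(c) Let $g$ be the last time $t\le T$ with $X_t\le0$. By \eqref{eq:coh}, $J(T)=J(g)$. If $g=T$, then $e^{\lambda X_T}\le1$. Otherwise condition on $g$ and the data up to time $g+1$. The remaining path starts in $(0,1)$ and is conditioned only to stay positive, which has probability at least $c/\sqrt T$. By \eqref{eq:meander}, the conditional mean of $e^{\lambda X_T}$ is at most $1+C\lambda\sqrt T\le C$. The density of $\Pr^\lambda$ is at most $e^{\lambda X_T}$, so (c) follows.
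\end{proof}

\textbf{Lemma D.} There is $c_0>0$ such that $\tilde\alpha_T\tilde\beta_T\le C/K$ whenever $T=4^L$ for an integer $L\ge0$ and $\eps\sqrt T\le c_0$.

\begin{proof}
Put $T_i=4^{L-i}$ for $0\le i\le L$ and $T_{L+1}=0$. Let $w_0,\ldots,w_L$ be proportional to $2^{-i}$ with sum 1, so that $2^{-i-1}\le w_i\le2^{-i}$. We prove that
\begin{equation}\label{eq:transfer}
\tilde\alpha_T\le C\prod_{i=0}^L\alpha_{T_{i+1}}^{\,w_i}.
\end{equation}
The same proof gives this inequality for $\beta$, with the same weights. Multiplying the two and applying Lemma B(a) at each $T_{i+1}$ proves the lemma.

\emph{Step 1: separation of scales.} The law with toxicity probability $\phi+\eps$ is $\Pr^\theta$ for some $0<\theta\le C\eps$. Start the chain from $m_0=J(T)$. Let $x_j$ be the value of $X$ at the $j$th dose at time $\tau_j$, and let $A=\{\tau_j\le T\text{ for all }j\le G\}$. Apply Lemma C(c) to the starting dose and the likelihood ratio at the stopping times $\tau_j$ to the others. This gives
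\[
\tilde\alpha_T\le C\,\E\Big[\exp\Big(\theta\sum_{j\le G}x_j\Big);A\Big].
\]
Let $\ell_i$ be the last $j\le G$ with $\tau_j>T_i$, or 0 if there is none. On $A$ we have $0=\ell_0\le\cdots\le\ell_{L+1}$, and $x_j=0$ for $\ell_{L+1}<j\le G$. Put $\Xi_i=\sum_{\ell_i<j\le\ell_{i+1}}x_j$ and $\lambda_i=\theta/w_i$. By H\"older's inequality,
\[
\tilde\alpha_T\le C\prod_{i=0}^L\E[e^{\lambda_i\Xi_i};A]^{w_i}.
\]
Since $\sum_iiw_i\le2$, it suffices to show that
\begin{equation}\label{eq:scale}
\E[e^{\lambda_i\Xi_i};A]\le C\,2^i\alpha_{T_{i+1}}.
\end{equation}
Fix $i$ and write $\lambda=\lambda_i$, $f=f_{T_{i+1}}$ and $\alpha=\alpha_{T_{i+1}}$. We have $\lambda\sqrt{T_i}\le2\theta\sqrt T\le Cc_0$. Choose $c_0$ so that Lemma C applies at $T_i$, with $C\lambda\sqrt{T_i}\le1/2$ in part (b).

\emph{Step 2: one scale.} Let $Q_j=\prod_{k\le j}e^{\lambda x_k}1\{\tau_k\le T_i\}$, with $Q_0=1$, and define
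\[
h(m)=\sum_{j\ge1}s^j\,\E\big[Q_j\,f(m_j);\ \tau_j>T_{i+1}\ \big|\ m_0=m\big].
\]
We claim that $h\le C\alpha$. For a single dose and $\tau=\tau(m')$,
\begin{align*}
\E[e^{\lambda X_\tau}f(J(\tau));\,T_{i+1}<\tau\le T_i]
&\le e^{1/8}\,\E^\lambda[f(J(\tau));\tau>T_{i+1}]\\
&\le e^{1/8}\,{\Pr}^\lambda(\tau>T_{i+1})\,\E^\lambda f(J(T_{i+1}))\\
&\le C\,q_{T_{i+1}}(m')\,\alpha\ \le\ C\,q_{T_i}(m')\,\alpha .
\end{align*}
The second inequality is Lemma B(b). The third uses that $\{\tau>T_{i+1}\}$ is decreasing, together with Lemma C(c), which is trivial when $T_{i+1}=0$. The fourth is Lemma C(a). Hence
\[
h(m)\le C\alpha\sum_{j\ge1}\E[Q_{j-1}\,q_{T_i}(m_{j-1})].
\]
By Lemma C(b), the $j$th term is at most $2(\E Q_{j-1}-\E Q_j)$. The sum is therefore at most 2, proving the claim.

\emph{Step 3: the position of $\ell_i$.} Decompose according to $\ell_i=j$ and use the lack of memory of $G$. The case $\ell_{i+1}=j$ contributes $f(m_j)$ and the case $\ell_{i+1}>j$ contributes $h(m_j)$. Thus
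\[
\E[e^{\lambda\Xi_i};A]=\E(f+h)(m_0)+\sum_{j\ge1}s^j\,\E\big[(f+h)(m_j);\ \tau_1,\ldots,\tau_{j-1}\le T,\ T_i<\tau_j\le T\big].
\]
Since $J$ is nondecreasing in time, $\E f(J(T))\le\E f(J(T_i))\le\alpha$. By Step 2 and Lemma B(b) at $T_i$, the right side is at most
\[
C\alpha\Big(1+\sum_{j\ge1}\E[q_{T_i}(m_{j-1});\ \tau_1,\ldots,\tau_{j-1}\le T]\Big).
\]
Lemma C(a) gives $q_{T_i}\le C2^iq_T$. With $q_T$ in place of $q_{T_i}$, the $j$th term is the probability that $j$ is the first index with $\tau_j>T$, so the sum is at most 1. This proves \eqref{eq:scale}, and hence \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $T$ be as in Lemma D, and call step $j$ \emph{long} if $\tau_j>T$. Under $\Pr_d$, run the upper chain from $m_0=J(T)$ at dose $d$, continuing beyond dose $K$ with fictitious doses of toxicity probability $\phi+\eps$. For every $r\ge0$,
\[
\Pr(\text{exactly $r$ of the first $G$ steps are long})\le\tilde\alpha_T .
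\]
For $r=0$ this holds because $J(T)$ is stochastically larger at $\phi$ than at $\phi+\eps$. For $r\ge1$, decompose according to the position of the $r$th long step and apply Lemma B(b) there with $f=\tilde f_T$.

Let $n_d$ be the final number of patients at dose $d$. If $n_d>T$, then by Lemma A(a) the number $r$ of long steps among the first $K-d$ satisfies $(r+1)T\le n$. Since $G$ is independent of the trial,
\[
{\Pr}_d(n_d>T)\Pr(G\le K-d)\le(n/T)\,\tilde\alpha_T .
\]
The lower chain likewise gives $\Pr_d(n_d>T)\Pr(G\le d-1)\le(n/T)\tilde\beta_T$. By Lemma D, one of $\tilde\alpha_T,\tilde\beta_T$ is at most $C/\sqrt K$. Also, $\Pr(G<k)\ge ck/K$ for $1\le k\le K$. With $u=n/(T\sqrt K)$, we obtain
\[
{\Pr}_d(n_d>T)\le\frac{CuK}{\min(d,K+1-d)} .
\]
A probability is at most its square root, so $K^{-1}\sum_d\Pr_d(n_d>T)\le C\sqrt u$.

Let $v_d$ be the total variation distance between the trial data under $\Pr_d$ and $\Pr_{d+1}$. These scenarios differ only at doses $d$ and $d+1$. Use the same data at all other doses. By Pinsker's inequality, the first $T$ observations at these two doses can be coupled to agree except with probability $C\eps\sqrt T$. When they agree, the trials coincide until one of the two doses receives a $(T+1)$th patient. Hence
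\[
v_d\le C\eps\sqrt T+{\Pr}_d(n_d>T)+{\Pr}_{d+1}(n_{d+1}>T).
\]
Split the doses into $\lceil K/k\rceil$ consecutive blocks of at most $k$ doses. In each block, compare every scenario with the first. The sum of $\Pr_d(\text{select }d)$ over the block is then at most $1+k\sum v_d$, where the sum is over adjacent pairs in the block. Therefore
\[
\frac1K\sum_d{\Pr}_d(\text{select }d)\le\frac1K+\frac1k+Ck\,(\eps\sqrt T+\sqrt u).
\]
Take $k=\lceil3/\gamma\rceil$ and then $\eta\le c_0$ with $Ck\eta\le\gamma/3$. If $\eps\le\eta$, there is $T=4^L$ with $\eta/2<\eps\sqrt T\le\eta$. Then $u\le4c_\gamma/\eta^2$, and a sufficiently small $c_\gamma$ makes $Ck\sqrt u\le\gamma/3$. The bound on $N$ follows by taking $\gamma=1/7$.
\end{proof}

\section{Proof of Theorem 2 - Optimality}\label{app:key}

In all remaining proofs, the upper chain starts at the highest acceptable dose and the lower chain starts at the lowest. In either orientation, $X$ has drift at least $-\eps/8$ at the starting dose and at least $\eps$ at every later dose. By Lemma A(b), it suffices to bound $\sum_j\tau_j$ for each chain.

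\begin{proof}[Verification of \eqref{eq:interval}]
The posterior density $g$ is log-concave, so the key probabilities form a log-concave sequence. As in \cite[Lemma A]{pan}, the decision is determined by comparing the target key with its two neighbors. For $a=\phi\pm\eps/2$ and $0<v\le\eps$,
\[
\log\frac{g(a+v)}{g(a-v)}=t\int_{a-v}^{a+v}\frac{\hat p-r}{r(1-r)}\,{\rm d}r .
\]
This has the sign of $\hat p-a_v$, where $a_v=a+O(\eps^2)$ is the mean of $r$ with weight $1/\{r(1-r)\}$. Thus if $|\hat p-a|\ge\eps/4$, then of the two keys meeting at $a$, the one on the side of $\hat p$ has the larger probability. This gives \eqref{eq:interval}.
\end{proof}

\begin{proof}[Proof of Theorem 2(a)]
Put $T=100/\eps^2$. An outward decision requires $X_t\le-t\eps/4$. At the starting dose this has probability at most $e^{-t\eps^2/32}$, so $m_0=J(\infty)$ has mean at most $CT$.

At a later dose, the decision is inward whenever $X_t\ge3t\eps/4$. Let $H$ count the times at which this inequality fails. The process $\exp\{-\eps(X_t-3t\eps/4)+t\eps^2/8\}$ is a supermartingale, so
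\begin{equation}\label{eq:H}
\Pr(H\ge k)\le\Pr(X_t<3t\eps/4\text{ for some }t\ge k)\le e^{-k\eps^2/8}.
\end{equation}
By coupling with Bernoulli outcomes of mean $\phi\pm3\eps/4$, we have $X_t-3t\eps/4\ge W_t$ for a mean-zero walk $W$ as in \eqref{eq:persist}. Among the times $t\ge1$, let $F(m)$ count those with $W_t<0$ that precede the $m$th with $W_t\ge0$. Then $\tau(m)\le m+\min\{F(m),H\}$. Define
\[
\bar m_0=\max(m_0,1),\qquad \bar m_j=1+\min\{F_j(\bar m_{j-1}),H_j\}.
\]
By induction, $m_j\le\bar m_j$ and $\tau_j\le\bar m_{j-1}+\bar m_j$.

\emph{Step 1: the law of $F$.} Let $\nu_n$ count the negative terms among $W_1,\ldots,W_n$. Sparre Andersen's theorem \cite[Section XII.8]{feller} states that
\[
\Pr(\nu_n=i)=\Pr(W_1,\ldots,W_i<0)\Pr(W_1,\ldots,W_{n-i}\ge0).
\]
By \eqref{eq:persist}, this is at most $C\{(i+1)(n-i+1)\}^{-1/2}$. Since $\{F(m)\ge k\}=\{\nu_{m+k-1}\ge k\}$, for $m,k\ge1$ we get
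\begin{equation}\label{eq:F}
\Pr(F(m)\ge k)\le C\sqrt{m/k},\qquad \Pr(F(m)<k)\le C\sqrt{k/m}.
\end{equation}

Moreover, $\nu_n/n$ is within Kolmogorov distance $Cn^{-c}$ of an arcsine variable $B$. Indeed, the Skorokhod embedding couples the standardized walk with a Brownian motion to within $n^{1/3}$ on $[0,n]$, except with probability $Cn^{-c}$. The Brownian motion spends expected time $O(n^{5/6})$ within $n^{1/3}$ of zero. Its negative occupation fraction has exactly the arcsine law, whose distribution function is H\"older continuous.

Consequently $\zeta_m=\log\{m/(1+F(m))\}$ is within Kolmogorov distance $Cm^{-c}$ of the symmetric variable $\log\{(1-B)/B\}$. By \eqref{eq:F}, $\Pr(|\zeta_m|>z)\le Ce^{-z/2}$. Hence $\E\zeta_m^2\le C$ for all $m$, and for $m\ge\sqrt T$,
\begin{equation}\label{eq:zeta}
|\E\zeta_m|\le Cm^{-c}\log m\le C/\log T,\qquad \Pr(\zeta_m\ge1)\ge c .
\end{equation}

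\emph{Step 2: visits to the ceiling.} Put $r_j=\max\{0,\log(T/\bar m_j)\}$ and $R=\min\{2\sqrt K,\frac12\log T\}\ge2$. Define $V$ on the real line by $V(0)=0$ and
\[
V'(r)=(1-e^{-r/4})(1-r/R)\,1\{0\le r\le R\}.
\]
Then $V$ is nondecreasing, $0\le V\le R$, and $V(1)\ge c$. Its derivative is Lipschitz, with $V''(r)\ge\frac14e^{-r/4}1\{r>0\}-2/R$ almost everywhere. For $r>0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
V(r+z)-V(r)\ge V'(r)z+c\,e^{-r/4}1\{z\ge1\}-z^2/R .
\end{equation}
We claim that
\begin{equation}\label{eq:drift}
\E[V(r_j)-V(r_{j-1})\mid\bar m_{j-1}]\ge c\,e^{-r_{j-1}/4}-C/R .
\end{equation}
Write $r=r_{j-1}$ and $m=\bar m_{j-1}$. If $r=0$, then $r_j\ge1$ with probability at least $1/2$ by \eqref{eq:H}, which suffices. If $r>0$, then $r_j\ge r+\zeta_m$ and we use \eqref{eq:taylor}. For $r<R$ we have $m\ge\sqrt T$, so \eqref{eq:zeta} applies. For $r\ge R$ we have $V'(r)=0$ and $e^{-r/4}\le4/R$. This proves \eqref{eq:drift}. Summing over at most $K$ steps yields
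\[
\sum_j\E e^{-r_{j-1}/4}\le C(R+K/R).
\]

Finally, by \eqref{eq:H} and \eqref{eq:F},
\[
\E[\bar m_j\mid\bar m_{j-1}=m]\le1+\sum_{k\ge1}\min\big\{C\sqrt{m/k},\,e^{-k\eps^2/8}\big\}\le CT\min(1,m/T)^{1/4},
\]
where for $m\le T$ we bound the minimum by the geometric mean. The last expression is $CTe^{-r_{j-1}/4}$. Therefore $\sum_j\E\tau_j\le CT(R+K/R)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
Keep $T=100/\eps^2$, and now let $H$ count only the times $t>T$ with $X_t<3t\eps/4$. By \eqref{eq:H}, $\Pr(H>0)\le1/2$ and $\E H\le CT$. We have $\E m_0\le CT$, and
\begin{equation}\label{eq:crude}
\tau_j\le m_{j-1}+T+H_j,\qquad m_j\le1+T+H_j .
\end{equation}

In the upper chain, a dose never escalates if $X_1,\ldots,X_K>0$ and $H=0$. Both events are increasing, so by Harris's inequality and \eqref{eq:persist} they occur together with probability at least $c/\sqrt K$. All later $\tau_j$ then vanish. Thus $\sum_j\Pr(m_{j-1}>0)\le C\sqrt K$, and \eqref{eq:crude} gives $\sum_j\E\tau_j\le CT\sqrt K$.

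In the lower chain, let $A_j$ be the event that $X_1,\ldots,X_K<0$ at the $j$th dose, so $\Pr(A_j)\le C/\sqrt K$. Call step $j$ active if $m_{j-1}>1$ or $A_j$ occurs. At an inactive step, $m_j=1$ and $\tau_j\le K$ is the first time $t\ge1$ with $X_t\ge0$. By \eqref{eq:persist}, these steps contribute at most $CK^{3/2}\le CT\sqrt K$ in expectation. The event $m_j>1$ requires an active step with $H_j>0$. Hence
\[
\Pr(m_j>1)\le C/\sqrt K+\tfrac12\Pr(m_{j-1}>1),
\]
and $\sum_j\Pr(m_{j-1}>1)\le C\sqrt K$.

It remains to bound $\E[H_j;A_j]$. Since $K\eps^2\le1$, the supermartingale preceding \eqref{eq:H} shows that the conditional mean of $H$ given the first $K$ outcomes is at most $CTe^{-\eps X_K}$. The quantity $\E[e^{-\eps X_K};A_j]$ only increases if the drift is lowered to zero. It is then at most $C/\sqrt K+C\eps\le C/\sqrt K$, by \eqref{eq:meander} applied to $-X$ with horizon $K$ and $\lambda=\eps$. So $\E[H_j;A_j]\le CT/\sqrt K$. By \eqref{eq:crude}, the active steps also contribute at most $CT\sqrt K$.
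\end{proof}

\section{Proof of Theorem 3 - Randomization}\label{app:rand}

\begin{proof}
The outward, retaining and inward decisions have weights proportional to
\[
e^{-\eps X_t-t\eps^2/2},\qquad1,\qquad e^{\eps X_t-t\eps^2/2},
\]
so the table is monotone. At the starting dose the first weight has mean at most $e^{-t\eps^2/4}$. Hence $m_0=J(\infty)$ has mean at most $5/\eps^2$.

At a later dose, both $e^{-2\eps X_t+t\eps^2}$ and $e^{-\eps X_t+t\eps^2/2}$ are supermartingales. Given the past and $Y_t$, an outward decision is $e^{-2\eps X_t}$ times as likely as an inward one. The event $\{t\le\tau(m)\}$ is determined before time $t$. Since $\tau(k)\ge k$, the expected number of outward decisions up to time $\tau(m)$ is therefore
\[
\sum_{k=1}^m\E[e^{-2\eps X_{\tau(k)}};\tau(k)<\infty]\le\sum_{k=1}^me^{-k\eps^2}\le\frac{1-e^{-m\eps^2}}{\eps^2}.
\]
The same argument with the second supermartingale bounds the expected number of retaining decisions by $m$. Thus $\E\tau(m)\le3m$.

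Put $\mu_j=\eps^2\,\E m_j$. By Jensen's inequality,
\[
\mu_j\le\eps^2+1-e^{-\mu_{j-1}}\le\eps^2+\psi(\mu_{j-1}),\qquad\psi(\mu)=\frac{2\mu}{2+\mu}.
\]
We claim that $\mu_j\le2/j+2\eps$ for $j\ge1$. This is clear for $j=1$. Since $\psi$ is increasing and subadditive, the induction step is
\[
\mu_{j+1}\le\eps^2+\frac2{j+1}+\frac{2\eps}{1+\eps}\le\frac2{j+1}+2\eps .
\]
A chain of $k$ doses therefore has $\sum_j\E\tau_j\le3\{5+2(1+\log K)\}/\eps^2+6k/\eps$. Adding the two chains proves the theorem.
\end{proof}

\section{Proof of Theorem 4 - Memory}\label{app:two}

\begin{proof}
Coherence is immediate. A dose uses the first table initially and after each of its own de-escalations, and the second after each of its own escalations. Its sequence of decisions thus depends only on its own outcomes, and Lemma A(b) still applies.

In either orientation, this sequence is divided into phases, each ended by a move. Put $b_t=b+t\eps/2$. An \emph{outward phase} ends with an outward decision when $X_t\le0$, or with an inward decision when $X_t\ge b_t$. An \emph{inward phase} ends with an inward decision when $X_t\ge0$, or with an outward decision when $X_t\le-b_t$. We call this last possibility a \emph{fault}. An inward decision begins an outward phase, and an outward decision begins an inward phase. The first phase is outward in the upper orientation and inward in the lower.

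Modify the sequences by retaining the dose and continuing the phase whenever a fault would occur. Run the chain on the modified sequences with $m_0=J(n)$. It bounds the real trial unless a fault occurs at the starting dose, or at some $j$th dose by time $\tau_j$.

\emph{Step 1: the number of moves.} Every outward decision now has $-1<X_t\le0$. At the starting dose this has probability at most $C/\sqrt t$, so $\E m_0\le C\sqrt n$. Any two outward decisions are separated by an inward one, and the first phase is as stated above, so $m_j\le m_{j-1}$.

A walk with steps at most 1 and drift $\delta>0$ is positive at all times $t\ge1$ with probability at least $\delta$. Indeed, by time reversal this probability is the limiting expected frequency of strict records, and each record raises the maximum by at most 1. Every outward phase starts with $X\ge0$. Hence an unacceptable dose makes $k$ or more outward decisions with probability at most $(1-\eps)^k$. By independence, $\Pr(m_j>k)\le(1-\eps)^{jk}$, so $\E m_j\le1+1/(j\eps)$ for $j\ge1$. Therefore
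\begin{equation}\label{eq:moves}
\sum_j\E m_{j-1}\le C(\sqrt n+\Lambda/\eps).
\end{equation}

\emph{Step 2: the number of patients.} Consider a dose with drift $\delta\ge\eps$, and let $\tau=\tau(m)$ with $m\ge1$. Let $\rho$ be the first time with $X_t\ge b_t$. At most $m$ outward phases begin before $\tau\wedge\rho$, and each begins in $[0,1]$. Each reaches $b$ before returning to $(-\infty,0]$ with probability at most $C\delta$. This is trivial unless $\delta$ is small. For small $\delta$, choose $\omega=C\delta\ge\delta$ with $\E e^{-\omega X_1}\ge1$, and stop the supermartingale $1-e^{-\omega(X+1)}$, noting that $\omega b\ge1$. Thus $\Pr(\rho\le\tau)\le Cm\delta$.

If $\tau<\rho$, then $X_\tau\le1$. Wald's identity for $X_t-t\eps/2$ therefore gives
\[
(\delta/2)\,\E(\tau\wedge\rho)\le1+b\Pr(\rho\le\tau).
\]
After $\rho$, each time with $X_t\ge b_t$ yields an inward decision. By Hoeffding's inequality, the conditional expected number of other times is at most $C/\delta^2$. Since $1/\delta\le b$, we conclude that
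\begin{equation}\label{eq:time}
\E\tau(m)\le Cmb .
\end{equation}

\emph{Step 3: faults.} At the starting dose, $e^{-\eps(X_t+t\eps/2)}$ is a supermartingale, so a fault has probability at most $e^{-\eps b}$. At a later dose, at most $m$ inward phases begin before $\tau(m)$, each in $(-1,0]$. During such a phase, $e^{-\eps X}-e^{-\eps}$ is a nonnegative supermartingale that starts below $C\eps$. The probability of a fault by time $\tau(m)$ is thus at most $Cm\eps e^{-\eps b}$.

By these bounds, \eqref{eq:moves}, \eqref{eq:time} and Markov's inequality, the median assigned dose is unacceptable with probability at most
\[
C(\eps\sqrt n+\Lambda)\Big(e^{-\eps b}+\frac{b}{\eps n}\Big).
\]
For a constant $a\ge2$, take $\eps b=1+\log(a\Lambda)$ and $n=\lceil a\Lambda b/\eps\rceil$. The bound becomes
\[
C\left\{\sqrt{\frac{1+\log(a\Lambda)}{a\Lambda}}+\frac1a\right\}.
\]
Since $\Lambda\ge\log2$, this is below $1/3$ for a sufficiently large constant $a$.
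\end{proof}

\end{document}
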